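# Payoff control without knowledge of the discount factor: higher-order feedback strategies and a Bode-type bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-determinant strategy enforces a linear relation between discounted payoffs at the discount factor $\delta$ for which it was designed. Feedback autocratic strategies do not depend on $\delta$, but they guarantee the relation only up to an error $O(1-\delta)$. We study what one strategy can achieve for many discount factors at once. Consider a finite stochastic game and a relation which cannot be enforced round by round. Assume that the relation has a margin, that is, it lies strictly between two parallel controllable relations. We construct a feedback strategy with error $O(e^{-c/(1-\delta)})$, and we show that this is optimal up to the value of $c$. We also prove that one strategy can be exact at all but finitely many points of a set $\Lambda$ of discount factors if and only if $\sum_{\delta\in\Lambda}(1-\delta)<\infty$. Finite memory gives neither exponential accuracy nor exactness on an infinite set. In irreducible games, a margin is necessary even for exactness at two discount factors. In repeated games where no mixed action removes the influence of the other players, exactness on $\Lambda$ implies the sharp inequality $\prod_{\delta\in\Lambda}\delta\ge\delta_*$. Here $\delta_*$ is the least discount factor at which some parallel relation is enforceable. Finally, the same summability condition determines the sets of discount factors on which one strategy profile can sustain cooperation in the prisoner's dilemma with small independent observation errors.

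## 1. Introduction

Classical feedback theory has a constructive side and a restrictive side. On the constructive side, an integrator in the loop removes a constant error, and filters of higher order suppress slowly varying errors more strongly. On the restrictive side, Bode's integral and its extensions limit the total amount of suppression. Unstable poles enter these limits through the sum of their logarithms [1, 2].

Payoff control in games started from equalizer strategies [3] and zero-determinant (ZD) strategies [4], by which one player imposes a linear relation on the payoffs. These strategies were extended to discounted repeated games [5, 6] and to stochastic games [7]. For repeated games with a known discount factor, the enforceable relations and the least discount factor they require have been determined [8, 9]. Without discounting, ZD strategies keep the expected cumulative deviation from the relation bounded [10]. Ueda [11] took this property as the definition of an autocratic strategy. For stochastic games with deterministic transitions, he characterized when it is achieved by feedback on the sign of the cumulative deviation. His strategy is an integral controller of first order.

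In applications, the discount factor $\delta$ describes the patience of the other players or the probability that the interaction continues, and the controlling player rarely knows it. A discounted ZD strategy must be tuned to $\delta$. An autocratic strategy needs no tuning, but its guarantee for normalized discounted payoffs is only an error $O(1-\delta)$. Moreover, analyticity obstructs exact indifference on an interval of discount factors. Cavounidis et al. [12] used this obstruction in the prisoner's dilemma with conditionally independent private monitoring. They showed that an equilibrium valid for all large $\delta$ prescribes permanent defection. To our knowledge, the range between one discount factor and an interval has not been investigated.

In this paper, we develop both sides of feedback theory for this problem. Throughout, the relation is assumed not to be enforceable round by round.

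1. In every finite stochastic game, a relation with a margin is enforced with error $O(e^{-c/(1-\delta)})$ by one feedback strategy, and the attainable values of $c$ are bounded. Apart from finitely many points, the sets $\Lambda$ on which one strategy can be exact are precisely those with $\sum_{\delta\in\Lambda}(1-\delta)<\infty$ (Theorems 1 and 2). Among parallel controllable relations, all but at most two have a margin.
2. In irreducible games, which include repeated and periodic games, there is no intermediate case. Without a margin, no strategy is exact at two discount factors, and no strategy has error $o(1-\delta)$ (Theorem 3).
3. In repeated games where the other players always influence the controlled quantity, the threshold for one discount factor bounds the *product* of all discount factors at which a strategy is exact. Exponential accuracy draws on the same budget (Theorem 4). This Bode-type bound holds for arbitrary strategies, with no assumption of linearity or finite memory.
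4. In the prisoner's dilemma with small independent observation errors, the condition $\sum_{\delta\in\Lambda}(1-\delta)<\infty$ marks the exact boundary of the impossibility result of Ref. [12] (Theorem 5).

Several tools come from other fields. Feeding back filtered errors is the noise-shaping principle of sigma-delta modulation. The closest precedent is due to Güntürk [13], who used it to construct power series with coefficients $\pm1$ that are exponentially small near $1$. In that problem the designer chooses every coefficient, with no adversary and no environment. Limits on the decay of power series with bounded coefficients are due to Borwein, Erdélyi and Kós [14], and Lemma 4 is an estimate of this type. The proof of Theorem 4 uses a volume comparison in the spirit of data-rate theorems [15], together with a variant of Frostman's perturbation of inner functions [16].

## 2. Preliminaries

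### 2.1. Stochastic games

We consider a stochastic game with a finite set of players, a finite set $\Sigma$ of states, finite action sets $A_k$, transition probability $T_{\mathrm E}$, and one-shot payoffs $s_k$ [17]. Past actions and states are observed, except in Section 3.5. Player $j$ is the controller. We write $a\in A_j$ for her action and $b\in A_{-j}$ for the action profile of the others. We allow the others to correlate their actions. This does not affect any worst-case bound below, because the worst cases against a fixed strategy are attained by pure strategies.

The controlled quantity is a function $B(a,b,\sigma)$. The choice $B=\sum_k\alpha_ks_k+\alpha_0$ describes a linear relation between payoffs, and the functions $B-\kappa$ with $\kappa\in\mathbb R$ describe the parallel relations. We put $\beta:=\max|B|$ and $B_t:=B(a_t,b_t,\sigma_t)$. For $h:\Sigma\to\mathbb R$, let

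$$T_{\mathrm E}h(a,b,\sigma):=\sum_{\sigma'}T_{\mathrm E}(\sigma'\mid a,b,\sigma)\,h(\sigma').$$

Both $B$ and $T_{\mathrm E}h$ are extended linearly to mixed actions.

Following Ref. [11], a strategy of player $j$ is *autocratic* for $B$ if $\left|\sum_{t=1}^n\mathbb E[B_t]\right|$ is bounded uniformly in $n$, the initial state, and the strategies of the others.

We define

$$\rho:=\max_\sigma\min_x\max_b|B(x,b,\sigma)|,\tag{1}$$

where $x$ ranges over the mixed actions of player $j$. If $\rho=0$, a stationary strategy gives $\mathbb E[B_t]=0$ in every round, and discounting is irrelevant. We call $B$ *nontrivial* if $\rho>0$.

### 2.2. Accuracy of a strategy

Fix a strategy $\pi$ of player $j$. Each initial state and each strategy of the others give a power series

$$F(z):=\sum_{t\ge1}\mathbb E[B_t]\,z^{t-1}\qquad(|z|<1).$$

The *error* $\mathcal E_\pi(\delta)$ is the supremum of $|F(\delta)|$ over all these choices. The error in normalized discounted payoffs is $(1-\delta)\mathcal E_\pi(\delta)$. We say that $\pi$ is *exact* at $\delta$ if $\mathcal E_\pi(\delta)=0$. Summation by parts gives

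$$F(\delta)=(1-\delta)\sum_{n\ge1}\delta^{n-1}\sum_{t=1}^n\mathbb E[B_t],\tag{2}$$

so an autocratic strategy has bounded error.

We write

$$w(z):=\frac{1+z}{1-z},$$

and $\|f\|_1$ denotes the sum of the absolute values of the coefficients of a power series $f$.

**Definition 1.** A *specification* is a pair $(\Lambda,\gamma)$ with $\Lambda\subset(0,1)$ and $\gamma\ge0$. A strategy $\pi$ *meets* it if $\pi$ is exact at every $\delta\in\Lambda$ and, when $\gamma>0$,

$$\mathcal E_\pi(\delta)=O\!\left(e^{-\gamma w(\delta)}\right)\qquad(\delta\to1).$$

The *load* of the specification is

$$L:=\gamma+\sum_{\delta\in\Lambda}\log\frac1\delta\ \in[0,\infty].\tag{3}$$

The load is finite if and only if $\sum_{\delta\in\Lambda}(1-\delta)<\infty$. This is the Blaschke condition of complex analysis.

### 2.3. Higher-order feedback strategies

**Definition 2.** The quantity $B$ has a *margin* $m>0$ if there are stationary mixed actions $\overline x(\sigma),\underline x(\sigma)$, called *modes*, and *potentials* $\overline h,\underline h:\Sigma\to\mathbb R$ such that, for all $\sigma$ and $b$,

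$$(B+T_{\mathrm E}\overline h)(\overline x(\sigma),b,\sigma)-\overline h(\sigma)\ge m,\tag{4}$$

$$(B+T_{\mathrm E}\underline h)(\underline x(\sigma),b,\sigma)-\underline h(\sigma)\le-m.\tag{5}$$

For deterministic transitions and pure modes, this is the strict version of the cycle condition of Ref. [11], written in terms of potentials. Let $H$ be the larger of $\max\overline h-\min\overline h$ and $\max\underline h-\min\underline h$, and put

$$\Delta:=\beta+m+2H.$$

Our strategies keep a real variable $e_t$, with $e_t=0$ for $t\le0$. In round $t$, player $j$ uses the mixed action $x_t$ and the potential $h_t$ given by

$$(x_t,h_t):=\begin{cases}(\overline x(\sigma_t),\overline h)&(e_{t-1}\le0),\\(\underline x(\sigma_t),\underline h)&(e_{t-1}>0).\end{cases}\tag{6}$$

After the round, she records

$$\widetilde B_t:=(B+T_{\mathrm E}h_t)(x_t,b_t,\sigma_t)-h_t(\sigma_{t+1}).$$

Conditioning on the history and on $b_t$ shows that $\mathbb E[\widetilde B_t]=\mathbb E[B_t]$. For deterministic transitions and pure modes, $\widetilde B_t=B_t$.

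**Definition 3.** A *filter* is a real power series $G(z)=1+\sum_{k\ge1}g_kz^k$ with $\|G\|_1<\infty$. The *feedback strategy with filter $G$* is the rule (6) with

$$e_t:=\sum_{s=1}^t\widetilde B_s-\sum_{k\ge1}g_ke_{t-k}\qquad(t\ge1).\tag{7}$$

Thus the cumulative output is steered toward a moving target, which is computed from past tracking errors. For $G=1$, deterministic transitions and pure modes, we recover the feedback strategy of Ref. [11].

## 3. Results

### 3.1. Existence condition

We first show that the rule (6) tracks any target which moves slowly enough.

**Lemma 1.** *Suppose that $B$ has margin $m$ and that player $j$ follows (6). If $e_t=e_{t-1}+\widetilde B_t-r_t$ and $|r_t|\le m$ for $1\le t\le n$, then $|e_t|\le\Delta$ for $t\le n$.*

*Proof.* Each increment of $e_t$ has absolute value at most $\beta+H+m$. Suppose that $e_t\le0$, and let $s\ge0$ be the least index such that $e_s,\dots,e_t$ are all nonpositive. Either $s=0$ or $e_{s-1}>0$, so $e_s\ge-(\beta+H+m)$. In each round $u=s+1,\dots,t$, the mode is $\overline x$, and (4) gives

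$$\widetilde B_u-r_u\ge\overline h(\sigma_u)-\overline h(\sigma_{u+1}).$$

Summation gives $e_t\ge e_s-H\ge-\Delta$. The case $e_t>0$ follows in the same way from (5). ∎

The next proposition shows how little a margin requires beyond ordinary controllability.

**Proposition 1.** *The set $J$ of constants $\kappa$ for which $B-\kappa$ admits an autocratic strategy is an interval, possibly empty. The quantity $B-\kappa$ has a margin if and only if $\kappa$ is an interior point of $J$.*

*Proof.* If $B$ has margin $m$, Lemma 1 with constant $r_t$ shows that $[-m,m]\subset J$.

Conversely, suppose that $J$ contains $\kappa_-<0<\kappa_+$. Let $V(\sigma)$ be the value of the zero-sum game in which player $j$ maximizes $\sum_t\delta^{t-1}\mathbb E[B_t]$. By (2), $V\ge\kappa_+/(1-\delta)-O(1)$. Hence $\min V>0$ for some $\delta<1$. By Shapley's theorem [17], there is a stationary $\overline x$ with

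$$(B+\delta T_{\mathrm E}V)(\overline x(\sigma),b,\sigma)\ge V(\sigma)\qquad(\forall\sigma,b).$$

Therefore (4) holds with $\overline h=V$ and $m=(1-\delta)\min V$. The same argument for $-B$ gives (5), after decreasing $m$ if necessary. Applying both implications to $B-\kappa$ proves the proposition. ∎

We now state the existence theorem.

**Theorem 1.** *Suppose that $B$ has margin $m$, and let $(\Lambda,\gamma)$ be a specification whose load satisfies*

$$34\,Le^L\le\frac m\Delta.\tag{8}$$

*Then there is a filter whose feedback strategy $\pi$ is autocratic, is exact at every $\delta\in\Lambda$, and satisfies*

$$\mathcal E_\pi(\delta)\le\Delta\,e^{1+L}\exp\left(-\gamma\,\frac{1+\delta}{1-\delta}\right)\qquad(0<\delta<1).\tag{9}$$

*If the transitions are deterministic and the modes are pure, then $\pi$ is pure, and these conclusions hold for the realized sums along every play.*

*Proof.* For $L=0$, take $G=1$. Otherwise, take the filter of Lemma 3 in the Appendix. In both cases, $G$ vanishes on $\Lambda$ and satisfies $|G(\delta)|\le e^{1+L}e^{-\gamma w(\delta)}$. Moreover, the series

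$$Q(z):=(1-z)(G(z)-1)=\sum_{k\ge1}q_kz^k$$

satisfies $\|Q\|_1\le34Le^L\le m/\Delta$.

Taking differences in (7), we obtain

$$e_t=e_{t-1}+\widetilde B_t-r_t,\qquad r_t=\sum_{k\ge1}q_ke_{t-k}.$$

If $|e_s|\le\Delta$ for all $s<t$, then $|r_s|\le m$ for all $s\le t$, and Lemma 1 gives $|e_t|\le\Delta$. By induction, $|e_t|\le\Delta$ for all $t$ along every play.

Equation (7) now shows that $\left|\sum_{s\le t}\widetilde B_s\right|\le\Delta\|G\|_1$, so the strategy is autocratic. In terms of generating functions, (7) reads

$$\sum_{t\ge1}\widetilde B_tz^{t-1}=G(z)\,(1-z)\sum_{t\ge1}e_tz^{t-1}.\tag{10}$$

At $z=\delta$, the right-hand side has absolute value at most $\Delta|G(\delta)|$. Taking expectations gives $\mathcal E_\pi(\delta)\le\Delta|G(\delta)|$. In the deterministic case, $\widetilde B_t=B_t$, and no expectation is needed. ∎

Equation (10) explains the mechanism. The other players and the environment influence only the bounded sequence $e_t$, while player $j$ chooses the factor $G$.

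Conversely, no strategy can carry an arbitrarily large load.

**Theorem 2.** *Let $B$ be nontrivial. If any strategy meets a specification, then its load satisfies*

$$L\le2\log\frac{4\beta}{\rho}.$$

*Proof.* Start from a state attaining the maximum in (1). Whatever the first mixed action of player $j$ is, some first action $b$ of the others gives $|F(0)|\ge\rho$. Let them repeat $b$ forever. The coefficients of $F$ are bounded by $\beta$, so Lemma 4 gives $\rho\le4\beta e^{-L/2}$. ∎

**Corollary 1.** *Let $B$ be nontrivial and have a margin.*

*(i) There is a strategy which is exact at all but finitely many points of $\Lambda\subset(0,1)$ if and only if $\sum_{\delta\in\Lambda}(1-\delta)<\infty$.*

*(ii) The supremum of the numbers $c$ for which some strategy has error $O(e^{-c/(1-\delta)})$ is positive and finite.*

*Proof.* If the sum in (i) converges, deleting finitely many points makes the load as small as we wish, and Theorem 1 applies. If it diverges, the load remains infinite after any such deletion, and Theorem 2 applies. Part (ii) follows from the two theorems with $\Lambda=\emptyset$, since $w(\delta)=2/(1-\delta)-1$. ∎

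The unbounded memory of feedback strategies is essential here. A strategy has *$M$ internal states* if it uses a memory variable with $M$ values, with time-independent and possibly random rules for acting and for updating this variable. Every memory-$n$ strategy is of this kind.

**Proposition 2.** *Let $B$ be nontrivial, let $\pi$ have $M$ internal states, and put $N:=M|\Sigma|$. Then $\pi$ is exact at no more than $N-1$ discount factors. Moreover, there is $c>0$ such that $\mathcal E_\pi(\delta)\ge c(1-\delta)^{N-1}$ for all $\delta$ close to $1$.*

*Proof.* Choose the initial state and the constant action $b$ as in the proof of Theorem 2. The pair of internal and environmental states is then a Markov chain with an $N\times N$ transition matrix $\mathsf P$. By Cramer's rule, $F(z)=p(z)/\det(1-z\mathsf P)$, where $p$ is a polynomial of degree at most $N-1$ and $p(0)\ne0$. For $0<z<1$, the denominator is nonzero and has modulus at most $2^N$. Both claims follow. ∎

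### 3.2. Irreducible games

A game is *irreducible* if every pure stationary strategy profile induces an irreducible Markov chain on $\Sigma$. We do not require aperiodicity, so periodic games are included. For these games, we can also settle the endpoints of the interval $J$.

**Theorem 3.** *For a nontrivial $B$ in an irreducible game, the following are equivalent.*

*(a) $B$ has a margin.*

*(b) Some strategy is exact at two different discount factors.*

*(c) Some strategy satisfies $\liminf_{\delta\to1}\mathcal E_\pi(\delta)=0$.*

*Proof.* Theorem 1 shows that (a) implies (b) and (c). Suppose that $\pi$ satisfies (b) or (c). We prove that (4) holds for some $m>0$. The same argument for $-B$ then gives (5).

*(Visits to a state.)* Fix $\sigma^*\in\Sigma$. Put $U_0:=\{\sigma^*\}$, and obtain $U_{k+1}$ by adding to $U_k$ all states from which every action profile enters $U_k$ with positive probability. If $U_{k+1}=U_k\ne\Sigma$, some pure stationary profile never leaves $\Sigma\setminus U_k$, which contradicts irreducibility. Hence $U_{|\Sigma|-1}=\Sigma$.

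It follows that every block of $|\Sigma|$ consecutive rounds contains a visit to $\sigma^*$ with probability bounded away from zero, uniformly over all strategies. Summing over blocks gives $c_0>0$ such that

$$(1-\delta)\sum_{t\ge1}\delta^{t-1}\Pr(\sigma_{t+i}=\sigma^*)\ge c_0\,\delta^{|\Sigma|}\qquad(i=0,1).\tag{11}$$

*(Reduction to a state-wise condition.)* In an irreducible game, there are $v\in\mathbb R$ and $h:\Sigma\to\mathbb R$ such that, for every $\sigma$, the matrix game $(B+T_{\mathrm E}h)(\cdot,\cdot,\sigma)$ has value $v+h(\sigma)$ when player $j$ maximizes [18]. If $v>0$, then (4) holds. We assume $v\le0$ and derive a contradiction.

Normalize $\min h=0$, and let $y(\sigma)$ be an optimal mixed action of the others in this matrix game. Against the stationary strategy $y$,

$$\mathbb E[B_t]\le\mathbb E[h(\sigma_t)-h(\sigma_{t+1})].$$

Starting from a state with $h=0$, we obtain

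$$F(\delta)\le-(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb E[h(\sigma_{t+1})]\le-c_0\,\delta^{|\Sigma|}\max h.$$

Each of (b) and (c) therefore forces $h=0$. Consequently,

$$B(a,y(\sigma),\sigma)\le0\qquad(\forall a,\sigma).\tag{12}$$

From now on, $\sigma^*$ is a state attaining the maximum in (1), and the game starts there.

*(Case (b).)* The others choose their first action so that $F(0)\ne0$, and they use $y$ afterwards. By (12), all remaining coefficients of $F$ are nonpositive. Thus $F$ is a nonzero constant or is strictly decreasing on $(0,1)$. It cannot have two zeros there.

*(Case (c).)* Suppose that the others use $y$ from some fixed round on. All but finitely many coefficients of $F$ are then nonpositive, so $F(\delta)$ converges to $\sum_t\mathbb E[B_t]\in[-\infty,\infty)$ as $\delta\to1$. By (c),

$$\sum_{t\ge1}\mathbb E[B_t]=0\tag{13}$$

for every such strategy.

Let $\tau$ be the strategy which chooses $b$ uniformly in every round. Consider a history $\eta$ at the beginning of round $t$ which has positive probability under $(\pi,\tau)$. Let $Z_t=Z(\eta)$ be minus the expected total of $B$ from round $t$ on, if the others switch to $y$ at $\eta$. By (12) and (13), $0\le Z_t<\infty$ and $Z_1=0$.

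We compare two strategies of the others. The first uses $\tau$ before round $t$ and $y$ from round $t$ on. The second differs only by playing $b$ at $\eta$. Both satisfy (13), so

$$\mathbb E[Z_{t+1}\mid\eta,b]=Z_t+B(\pi(\eta),b,\sigma_t).\tag{14}$$

Since $Z\ge0$, this also gives

$$|B(\pi(\eta),b,\sigma_t)|\le Z_t+\mathbb E[Z_{t+1}\mid\eta,b].$$

Now let the others use $\tau$ forever, and put $X_n:=\sum_{t\le n}\mathbb E[B_t]$, with $X_0=0$. Equation (14) gives $X_n=\mathbb E[Z_{n+1}]$. The last inequality therefore yields

$$X_{n-1}+X_n\ge\frac{\rho}{|A_{-j}|}\Pr(\sigma_n=\sigma^*).$$

By (2) and (11),

$$(1+\delta)F(\delta)=(1-\delta)\sum_{n\ge1}\delta^{n-1}(X_{n-1}+X_n)\ge\frac{\rho\,c_0}{|A_{-j}|}\,\delta^{|\Sigma|}.$$

This contradicts (c). ∎

In an irreducible game, exactness at two discount factors thus implies that exponential accuracy and exactness on infinite sets are attainable.

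For example, consider the repeated prisoner's dilemma with payoffs $T>R>P>S$. The equalizer relation $B=s_2-\kappa$ has a margin for $P<\kappa<R$. The fair relation $B=s_1-s_2$ is nontrivial and has no margin. For the fair relation, no strategy improves on the order $1-\delta$ of the normalized error of Tit-for-Tat.

### 3.3. Repeated games

For $|\Sigma|=1$, we can replace the bound of Theorem 2 by a sharp one. For a mixed action $x$, put

$$B^-(x):=\min_bB(x,b),\qquad B^+(x):=\max_bB(x,b),\qquad\ell(x):=B^+(x)-B^-(x).$$

We assume that $\ell_0:=\min_x\ell(x)>0$, which means that no mixed action removes the influence of the other players on $B$. Define

$$\mu:=1+\max_{x,x'}\frac{B^-(x)-B^+(x')}{\max\{\ell(x),\ell(x')\}}.\tag{15}$$

We also assume $\mu>1$, which holds exactly when some $B-\kappa$ has a margin. Let $(\overline x,\underline x)$ attain the maximum in (15), and put $\kappa_*:=\left(B^-(\overline x)+B^+(\underline x)\right)/2$.

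**Theorem 4.** *Consider a repeated game with $\ell_0>0$ and $\mu>1$.*

*(i) If a strategy meets $(\Lambda,\gamma)$ for $B-\kappa$, where $\kappa$ is any constant, then $L\le\log\mu$. Equivalently,*

$$e^{-\gamma}\prod_{\delta\in\Lambda}\delta\ \ge\ \delta_*:=\frac1\mu.\tag{16}$$

*(ii) Equality is attained for $B-\kappa_*$ with $\Lambda=\{\delta_*\}$ and $\gamma=0$.*

*(iii) Every specification with $1+34Le^L\le\mu$ is met for $B-\kappa_*$ by some strategy.*

By (i) and (ii), $\delta_*$ is the least discount factor at which some parallel relation can be enforced. Thresholds of this kind were computed in Refs. [8, 9]. The condition in (iii) holds if

$$L\le\frac1{35}\log\mu\qquad\text{or}\qquad L\le\log\mu-\log(1+34\log\mu).$$

Hence the single number $\log(1/\delta_*)$ determines the feasible loads up to a universal factor, and this factor tends to $1$ as $\delta_*\to0$.

The main step is the following lemma. Its perturbation $\xi$ will be needed for the case $\gamma>0$.

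**Lemma 2.** *Assume $\ell_0>0$ and $\mu>1$, and let $\varepsilon\ge0$. Assign to each finite word $\eta$ over $A_{-j}$ a mixed action $x(\eta)$ and a number $\xi(\eta)\in[-\varepsilon,\varepsilon]$. Put*

$$c(\eta b):=B(x(\eta),b)+\xi(\eta).$$

*Let $p$ be a real monic polynomial whose roots lie in $0<|z|<1$. Suppose that, for every sequence $b_1,b_2,\dots$, the series $\sum_{t\ge1}c(b_1\cdots b_t)z^{t-1}$ vanishes at the roots of $p$, counted with multiplicity. Then*

$$|p(0)|\ge\frac1{\mu+2\varepsilon/\ell_0}.$$

*Proof.* We may assume $\deg p\ge1$. We work in the real algebra $\mathcal V:=\mathbb R[z]/(p)$, and we identify $\mathbb R$ with the line spanned by $1$. Multiplication by $z$ is invertible, has spectral radius less than one, and multiplies volumes by $|p(0)|$. Every power series with bounded coefficients converges in $\mathcal V$. The series in the statement converge to $0$.

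*(A convex set of continuation values.)* For $\eta=b_1\cdots b_t$, choose any infinite continuation and put

$$v(\eta):=\sum_{s>t}c(b_1\cdots b_s)z^{s-t-1}=-z^{-t}\sum_{s\le t}c(b_1\cdots b_s)z^{s-1}.$$

The first expression shows that these vectors form a bounded set. The second shows that $v(\eta)$ does not depend on the continuation. Hence

$$v(\eta)=c(\eta b)+z\,v(\eta b)\qquad(\forall b).$$

Let $K$ be the closed convex hull of all $v(\eta)$. Consider the triples $(v,x,\xi)$ with $|\xi|\le\varepsilon$ and

$$v-\xi-B(x,b)\in zK\qquad(\forall b).\tag{17}$$

They form a compact convex set, whose projection to the first coordinate contains every $v(\eta)$. Therefore each $v\in K$ satisfies (17) for some $x$ and $\xi$.

*(Positive volume.)* Let $\mathcal W$ be the linear span of $K-K$. Since $\ell(x)>0$, (17) shows that $1\in z\mathcal W$. It also shows that $K\subset zK+\mathbb R$, so $\mathcal W\subset z\mathcal W$. Comparing dimensions gives $\mathcal W=z\mathcal W$. Thus $\mathcal W$ contains all powers of $z$, so $\mathcal W=\mathcal V$ and $K$ has positive volume.

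*(Comparison of chords.)* Take a line parallel to $\mathbb R$ which meets $K$. Let its intersection with $K$ have endpoints $v'$ and $v=v'+d$, where $d\ge0$. Let its intersection with $zK$ have length $d'$. Choose $(x,\xi)$ for $v$ and $(x',\xi')$ for $v'$ as in (17). All the resulting points of $zK$ lie on this line. Hence

$$d'\ge\max\{\ell(x),\ell(x')\}\ge\ell_0.$$

These points include $v-\xi-B^-(x)$ and $v'-\xi'-B^+(x')$. By (15),

$$d\le d'+2\varepsilon+B^-(x)-B^+(x')\le d'+2\varepsilon+(\mu-1)d'\le\left(\mu+\frac{2\varepsilon}{\ell_0}\right)d'.$$

Integrating over all such lines, we obtain

$$\operatorname{vol}K\le\left(\mu+\frac{2\varepsilon}{\ell_0}\right)\operatorname{vol}(zK)=\left(\mu+\frac{2\varepsilon}{\ell_0}\right)|p(0)|\operatorname{vol}K.$$

Dividing by $\operatorname{vol}K$ proves the lemma. ∎

*Proof of Theorem 4.*

*(Necessity.)* Subtracting a constant from $B$ does not change $\mu$ or $\ell_0$, so we take $\kappa=0$. Let the others play a fixed sequence $b_1,b_2,\dots$. The distribution of the action of player $j$ in round $t$ is a mixed action $x(b_1\cdots b_{t-1})$, and

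$$F(z)=\sum_{t\ge1}B\big(x(b_1\cdots b_{t-1}),b_t\big)z^{t-1}.$$

It suffices to prove (16) for finite $\Lambda$. If $\gamma=0$, we apply Lemma 2 with $\varepsilon=0$ and $p(z)=\prod_{\delta\in\Lambda}(z-\delta)$.

Let $\gamma>0$, and put $E(z):=e^{-\gamma w(z)}$. We convert the exponential decay of $F$ into zeros by a small perturbation. By Lemma 5, the coefficients of

$$F^\sharp:=(1-z)^{10}F/E$$

are bounded by $C_\gamma\beta$, uniformly in the sequence $b_1,b_2,\dots$. For $0<\alpha<2^{-10}$, write

$$F-\alpha zF^\sharp=\frac FE\,\Phi,\qquad\Phi(z):=E(z)-\alpha z(1-z)^{10}.\tag{18}$$

The coefficient of $z^{t-1}$ in $zF^\sharp$ depends only on $b_1,\dots,b_{t-1}$. Hence the series (18) has the form required in Lemma 2, with $\varepsilon=\alpha C_\gamma\beta$.

Let $z_1,z_2,\dots$ be the zeros of $\Phi$ in the unit disc, counted with multiplicity. They are nonzero, are symmetric under complex conjugation, and do not depend on the play. Since $F/E$ vanishes on $\Lambda$, Lemma 2 applies to

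$$p(z)=\prod_{\delta\in\Lambda}(z-\delta)\prod_{|z_i|<r}(z-z_i)$$

for every $r<1$. Letting $r\to1$ gives

$$\prod_{\delta\in\Lambda}\delta\ \prod_i|z_i|\ \ge\ \frac1{\mu+2\alpha C_\gamma\beta/\ell_0}.\tag{19}$$

It remains to estimate $\prod_i|z_i|$. We use the canonical factorization of a bounded analytic function into a Blaschke product, a singular inner function, and an outer function [16, Chapter II].

The function $\Phi$ is continuous at each point of the unit circle other than $1$, and $|\Phi|\ge1-2^{10}\alpha$ at these points. A singular inner function has radial limit zero almost everywhere with respect to its defining measure. This measure is therefore concentrated at $1$, and the singular factor is $e^{-cw}$ with $c\ge0$. Since $|\Phi(\delta)|\sim\alpha(1-\delta)^{10}$ as $\delta\to1$, we must have $c=0$. The outer factor has modulus at least $1-2^{10}\alpha$. Consequently,

$$e^{-\gamma}=|\Phi(0)|\ge(1-2^{10}\alpha)\prod_i|z_i|.$$

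Combining this with (19) and letting $\alpha\to0$ proves (16).

*(Sufficiency.)* Replace $B$ by $B-\kappa_*$, and put $\ell:=\max\{\ell(\overline x),\ell(\underline x)\}$. Then $B^-(\overline x)=-B^+(\underline x)=(\mu-1)\ell/2$. Hence, for all $b$,

$$\left|B(\overline x,b)-\frac{\mu\ell}2\right|\le\frac\ell2,\qquad\left|B(\underline x,b)+\frac{\mu\ell}2\right|\le\frac\ell2.$$

For each $u\in[-\mu\ell/2,\mu\ell/2]$, a suitable mixture $x[u]$ of $\overline x$ and $\underline x$ therefore satisfies $|B(x[u],b)-u|\le\ell/2$ for all $b$.

Let $W(z)=1+\sum_{k\ge1}W_kz^k$ be a real power series with $\|W-1\|_1\le\mu$. In round $t$, let player $j$ use $x[u_t]$, where

$$u_t:=\sum_{k=1}^{t-1}W_ke_{t-k},\qquad e_t:=B(x[u_t],b_t)-u_t.$$

By induction, $|u_t|\le\mu\ell/2$ and $|e_t|\le\ell/2$, so this strategy is well defined. It gives $F(z)=W(z)\sum_t\mathbb E[e_t]z^{t-1}$, and hence

$$\mathcal E_\pi(\delta)\le\frac{\ell\,|W(\delta)|}{2(1-\delta)}.$$

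For (ii), take $W=1-\mu z$. For (iii), take $W=(1-z)G$, with $G$ as in the proof of Theorem 1. Then $W-1=-z+(1-z)(G-1)$, so $\|W-1\|_1\le1+34Le^L\le\mu$. ∎

As an example, take $B=s_2$ in the repeated prisoner's dilemma, and identify a mixed action with its probability of cooperation. The numerator in (15) is at most $\min\{x,1-x'\}(R-P)$. The denominator is at least $\max\{x(T-R),(1-x')(P-S)\}$. The maximum is therefore attained at $(x,x')=(1,0)$, and

$$\mu=1+\frac{R-P}{\max\{T-R,\ P-S\}}.$$

For $(R,S,T,P)=(3,0,5,1)$, we have $\delta_*=1/2$ and $\kappa_*=2$. The choice $W=1-z/\delta$ sets the opponent's payoff to $2$ at any single $\delta\ge1/2$. However, no strategy of any memory does so at both $\delta=0.70$ and $\delta=0.71$, because their product is less than $1/2$.

### 3.4. Stochastic prisoner's dilemma

We next apply Theorem 1 to the two-state example of Ref. [11]. Mutual cooperation leads to a good state, and every other action profile leads to a bad state. The payoffs $(R,S,T,P)$ are $(3,0,5,1)$ in the good state and $(2,-1,3,0)$ in the bad state. This game is not irreducible.

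Let player $1$ control $B=s_2-\kappa$, with cooperation as $\overline x$ and defection as $\underline x$. Let both potentials equal $1$ in the good state and $0$ in the bad state. The left-hand side of (4) takes the values $3-\kappa$ and $4-\kappa$. The left-hand side of (5) takes the values $-\kappa$ and $-1-\kappa$. Thus every $\kappa\in(0,3)$ has margin $\min\{\kappa,3-\kappa\}$.

For $\kappa=3/2$, we have $m=3/2$ and $\Delta=7$, and (8) holds for $L\le0.006$. We may take

$$\Lambda=\left\{e^{-1/n^2}:n>400\right\},\qquad\gamma=0.003.$$

One pure strategy then makes the opponent's *realized* normalized discounted payoff equal to $3/2$, along every play and at all these discount factors simultaneously. At every other discount factor, the bound (9) applies.

### 3.5. Prisoner's dilemma with observation errors

Finally, consider the repeated prisoner's dilemma in which each player observes only her own actions and private signals of the opponent's actions. Each signal is wrong with probability $\varepsilon\in(0,1/2)$, independently across players and rounds. For a known discount factor and small $\varepsilon$, cooperation can be sustained by making the opponent indifferent between his actions [19, 20]. Put

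$$\widehat R:=R-\frac{\varepsilon(T-R)}{1-2\varepsilon},\qquad\widehat P:=P+\frac{\varepsilon(P-S)}{1-2\varepsilon}.$$

**Theorem 5.** *Suppose that $\widehat P<\kappa<\widehat R$.*

*(i) There is $L_1>0$ with the following property. For each specification $(\Lambda,\gamma)$ of load at most $L_1$, one strategy profile is a Nash equilibrium with normalized payoffs $(\kappa,\kappa)$ at every $\delta\in\Lambda$. For all $\delta\in(0,1)$, the gain from any deviation from this profile is at most a constant times $e^{-\gamma w(\delta)}$.*

*(ii) If $\sum_{\delta\in\Lambda}(1-\delta)=\infty$, then in any profile which is a Nash equilibrium at every $\delta\in\Lambda$, both players defect in every round almost surely.*

*Proof.* (i) For a signal $y\in\{C,D\}$, let $y'$ be the opposite signal, and put

$$\widehat s(a,y):=\frac{(1-\varepsilon)s_2(a,y)-\varepsilon s_2(a,y')}{1-2\varepsilon}.$$

When the true actions are $(a,b)$, the expectation of $\widehat s(a,y)$ is $s_2(a,b)$. Moreover, $\min_y\widehat s(C,y)=\widehat R$ and $\max_y\widehat s(D,y)=\widehat P$.

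Regard the signals as the opponent's actions in an auxiliary repeated game. In this game, $\widehat s-\kappa$ has a margin with pure modes. For sufficiently small load, Theorem 1 gives a pure strategy whose guarantees hold for every sequence of signals.

Now take expectations. Whatever player $2$ does, his total discounted payoff differs from $\kappa/(1-\delta)$ by at most the right-hand side of (9). For $\delta\in\Lambda$, the difference is zero. Letting both players use this strategy proves (i).

(ii) We combine Lemma 4 with the independence argument of Matsushima [21], as used in Ref. [12]. We first show by induction that the actions in each round are almost surely constant.

Suppose that this holds before round $t$. The two private histories at round $t$ are then independent. Hence, after every private history of positive probability, player $1$ faces the same distribution of continuation strategies of player $2$.

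Assume that she takes both $C$ and $D$ with positive probability in round $t$. Then she has two continuation strategies, one beginning with $C$ and one with $D$, which are both best replies to this distribution at every $\delta\in\Lambda$. The difference of their payoffs is a power series in $\delta$ with bounded coefficients, and it vanishes on $\Lambda$. Its constant term is nonzero, because $D$ strictly dominates $C$. This contradicts Lemma 4 with $L=\infty$. The same reasoning applies to player $2$, which completes the induction.

Every finite sequence of signals has positive probability on this deterministic path. Therefore each player follows her fixed sequence of actions regardless of her signals. A player who cooperates in some round would then gain by always defecting. ∎

Since $\widehat R\to R$ as $\varepsilon\to0$, the equilibria in (i) approach the payoff of mutual cooperation as the errors become rare. Apart from finitely many points, one such profile works on $\Lambda$ if and only if $\Lambda$ satisfies the Blaschke condition.

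## 4. Concluding remarks

We have introduced feedback strategies with filters and studied their accuracy under an unknown discount factor. For a nontrivial relation with a margin, the load (3) measures the difficulty of a specification: all small loads are feasible, and all large loads are infeasible. We close with three remarks.

The first remark concerns the relation between feedback strategies and ZD strategies, which was discussed in Ref. [11]. In repeated games with a fixed discount factor, elaborate memory enforces no additional relations [9]. Theorem 1 and Proposition 2 show that memory becomes a real resource when the discount factor is unknown. Feedback on the whole past gives exponential accuracy, while a finite automaton gives at best polynomial accuracy.

The second remark concerns constants. The inequality (16) is sharp, but we have not optimized the constant $34$. In particular, we determine the best exponent in a repeated game only up to a universal factor. In general stochastic games, the ratio between our upper and lower bounds depends on the game.

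The third remark concerns the endpoints of the interval $J$. Theorem 3 does not hold without irreducibility. For instance, adding an isolated absorbing state with $B=0$ to a game with a margin destroys the margin but preserves exponential accuracy. We have not classified the attainable accuracies at the endpoints in reducible games.

## Appendix A. Lemmas

The first lemma constructs the filter. The linear dependence on small $L$ is analogous to Newman's inequality for Müntz polynomials [22].

**Lemma 3.** *For each specification with $0<L<\infty$, there is a filter $G$ which vanishes on $\Lambda$ and satisfies*

$$\|(1-z)(G-1)\|_1\le34Le^L,\qquad|G(\delta)|\le e^{1+L}e^{-\gamma w(\delta)}\quad(0<\delta<1).$$

*Proof.* Put

$$\theta:=\frac L{1+L},\qquad\zeta(z):=\frac{\theta z}{1-(1-\theta)z}.$$

The coefficients of $\zeta$ are nonnegative and sum to one, and $\|(1-z)\zeta\|_1=2\theta$. For $0<\delta<1$, Bernoulli's inequality gives

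$$\frac1{\zeta(\delta)}=1+\frac{1/\delta-1}\theta\le\delta^{-1/\theta}.$$

Hence the product

$$I(z):=e^{-(\gamma/\theta)w(z)}\prod_{\delta\in\Lambda}\frac{\zeta(\delta)-z}{1-\zeta(\delta)z}$$

converges in the unit disc. Every factor has modulus at most one, and $I(0)=e^{-L_0}$ with $L_0\le L/\theta=1+L$.

For $0<a<1$, we have

$$1-az=(1-z)\left(\frac{1+a}2+\frac{1-a}2\,w(z)\right).$$

Since $\operatorname{Re}w>0$ in the disc, it follows that

$$|1-z|^2\left|\frac d{dz}\,\frac{a-z}{1-az}\right|\le4\,\frac{1-a}{1+a}\le2\log\frac1a.$$

Also $|1-z|^2|w'(z)|=2$. The product rule now gives $|1-z|^2|I'(z)|\le2L_0$.

Let $f:=(1-z)^2I=\sum_nf_nz^n$. Then $|f'|\le2|1-z|+2L_0$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_{n\ge1}|f_n|\le\frac\pi{\sqrt6}\Big(\sum_{n\ge1}n^2f_n^2\Big)^{1/2}\le\frac\pi{\sqrt6}\left(2\sqrt2+2L_0\right)\le6.2\,(1+L).$$

Define $G(z):=e^{L_0}f(\zeta(z))$. Then $G(0)=1$, $\|G\|_1<\infty$, and $G$ vanishes on $\Lambda$. From

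$$(1-z)(G-1)=e^{L_0}\,(1-z)\zeta\sum_{n\ge1}f_n\zeta^{n-1},$$

we obtain

$$\|(1-z)(G-1)\|_1\le e^{1+L}\cdot2\theta\cdot6.2\,(1+L)\le34Le^L.$$

Finally,

$$\frac{w(\zeta(\delta))}\theta=\frac1\theta+\frac{2\delta}{1-\delta}\ge w(\delta),$$

which gives the bound on $|G(\delta)|$. ∎

**Lemma 4.** *Let $F$ be a power series whose coefficients have modulus at most $\beta$. Suppose that $F$ vanishes on $\Lambda$ and, when $\gamma>0$, that $F(\delta)=O(e^{-\gamma w(\delta)})$ as $\delta\to1$. Then*

$$\left|(1-z)^2F(z)e^{\gamma w(z)}\right|\le4\beta e^{\gamma/2}\qquad\left(\operatorname{Re}w(z)\ge\tfrac12\right),\tag{20}$$

*and $|F(0)|\le4\beta e^{-L/2}$. In particular, $F(0)=0$ if $L=\infty$.*

*Proof.* We have $\operatorname{Re}w(z)=(1-|z|^2)/|1-z|^2$. The region $\operatorname{Re}w\ge1/2$ therefore lies in the open unit disc, and $|1-z|^2\le4(1-|z|)$ there. Since $|F(z)|\le\beta/(1-|z|)$, we have $|(1-z)^2F|\le4\beta$ in this region.

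The variable $v:=2w(z)-1$ maps the region onto the closed right half-plane. Consider

$$g(v):=(1-z)^2F(z)\,e^{\gamma v/2}.$$

This function is bounded by $4\beta$ on the imaginary axis, is bounded on the positive real axis, and grows at most exponentially. The Phragmén–Lindelöf principle shows that it is bounded in each of the two quadrants. The maximum principle for bounded functions on the half-plane then gives $|g|\le4\beta$, which is (20).

For $\delta\in\Lambda$, the function $g$ vanishes at $v_\delta=(1+3\delta)/(1-\delta)$. Dividing by finitely many factors $(v-v_\delta)/(v+v_\delta)$ preserves the bound $4\beta$. Evaluating at $v=1$, we obtain, for each finite $\Lambda_0\subset\Lambda$,

$$|F(0)|\,e^{\gamma/2}\le4\beta\prod_{\delta\in\Lambda_0}\frac{2\delta}{1+\delta}\le4\beta\prod_{\delta\in\Lambda_0}\sqrt\delta.$$

Taking the infimum over $\Lambda_0$ completes the proof. ∎

**Lemma 5.** *Let $\gamma>0$ and $E:=e^{-\gamma w}$. Suppose that the coefficients of $F$ have modulus at most $\beta$ and that $F(\delta)=O(E(\delta))$ as $\delta\to1$. Then the coefficients of $(1-z)^{10}F/E$ have modulus at most $C_\gamma\beta$, where $C_\gamma$ depends only on $\gamma$.*

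*Proof.* Put $N:=(1-z)^2F/E$. We use (20) where $\operatorname{Re}w\ge1/2$, and $|1/E|\le e^{\gamma/2}$ elsewhere in the disc. This gives

$$|N(z)|\le\frac{4\beta e^{\gamma/2}}{1-|z|}\qquad(|z|<1).$$

By Cauchy's estimate, the coefficients of $N$ grow at most linearly.

Let $Y:=(1-z)^4E=\sum_nY_nz^n$. Since $|E|\le1$ and $E'=-2\gamma E/(1-z)^2$, the function $Y''$ is bounded in the disc. Hence $\sum_nn^4Y_n^2<\infty$, and therefore $\sum_n(1+n)|Y_n|<\infty$.

The coefficients of $Y$ are real, and $|E|=1$ on the unit circle except at $1$. Thus, as Laurent series,

$$Y(1/z)\,Y(z)=z^{-4}(1-z)^8.$$

We multiply the identity $YN=(1-z)^6F$ by $Y(1/z)$, in the sense of convolution of two-sided sequences. The sums involved converge absolutely, because $N$ has coefficients of at most linear growth and $\sum_n(1+n)|Y_n|<\infty$. The convolution is therefore associative, and

$$z^{-4}(1-z)^8N(z)=Y(1/z)\,(1-z)^6F(z).$$

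Every coefficient on the right has modulus at most $64\|Y\|_1\beta$. Since $(1-z)^8N=(1-z)^{10}F/E$, the lemma holds with $C_\gamma=64\|Y\|_1$. ∎
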